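# Overlapping Multi-Bandit Best Arm Identification with Groupwise Confidence

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the overlapping multi-bandit problem, $n$ arms form $m$ possibly intersecting groups, and the best arm of each group is sought. Existing guarantees are of order at least $H\log(n/\delta)$, where $H$ is the sum of the inverse squared gaps. The factor $\log n$ is unavoidable if all answers must be correct at once. We ask what is needed when each answer separately must be correct with probability $1-\delta$. For disjoint groups, this removes the factor. We show that overlap has a price of its own, and that the price is doubly logarithmic. We give an algorithm that uses $O\big(H\log\frac{\log(mH)}{\delta}\big)$ pulls on average, for every family of groups and without knowledge of the gaps. We also prove a matching worst-case lower bound for $n^2\le m\le 2^n$.

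## I. Introduction

Best arm identification is a basic model for choosing among options by sequential testing. Scarlett, Bogunovic, and Cevher [1] introduced a version in which the options belong to overlapping groups, and a winner is needed for each group. They defined a gap $\Delta_j$ for each arm, and gave two algorithms whose number of pulls is of order
$$\sum_{j=1}^n\frac1{\Delta_j^2}\log\frac{n\log(2/\Delta_j)}{\delta}.\tag{1}$$

These algorithms make all answers correct simultaneously. Often less is needed. A shop that lets customers filter by price, size and weight has a great many groups, but each customer sees only one. It is then natural to require that *each group's* answer be correct with probability $1-\delta$. We call this *groupwise confidence*.

For disjoint groups, one can simply run a single-group algorithm on each group, and the $n$ in (1) disappears. For overlapping groups, doing so pays for an arm once in every group containing it. We ask how much of the factor $\log n$ must remain if pulls are shared.

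The difficulty is that a few groups will now discard their best arm. The remaining arms of such a group may be tied, so the group keeps asking for pulls. It cannot just be cut off, because it looks like a correctly handled group with a small gap. The algorithm has to find the discarded best arms, without paying $\log n$ to recheck every arm.

### A. Related Work

The largest error probability over the groups is a criterion of Gabillon et al. [2] for disjoint groups, and of Antos et al. [3] for groups with coupled pulls. Both bound it by the probability that some group errs, so their guarantees retain the factor $\log n$. Any such argument must do so: solving $n/2$ disjoint pairs simultaneously amounts to reading $n/2$ noisy bits, which takes $\Omega(n\log n)$ queries [4].

For a single group, the factor is absent [5], [6], and the instance-wise complexity was recently determined [7], [8]. It can be reduced to $\log k$ for top-$k$ selection and for matroids of rank $k$ [9], [10]. Approximately best arms in overlapping intervals are studied in [11]. All of these results control the error of the whole output. To our knowledge, none improves on (1) for general overlapping groups under groupwise confidence.

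We borrow several ideas. Our lower bound adapts the hardness of noisy threshold functions [4] and of top-$k$ selection [9]. Kenyon and King [12] avoid a union bound in a related problem, evaluating CNF formulas of width $k$ with $O(n\log k)$ noisy queries. Our random sample of arms acts as an $\epsilon$-net [13], and our exponential weights are modeled on online set cover [14].

### B. Contributions

We give a groupwise correct algorithm whose average number of pulls is of order
$$\sum_{j=1}^n\frac1{\Delta_j^2}\log\frac{\log(mn/\Delta_j)}{\delta}.\tag{2}$$
Since $m\le2^n$, this is never worse than (1) by more than a constant factor. For polynomially many groups, of any sizes, it replaces $\log n$ by $\log\log n$. We also show that the factor $\log\log m$ is necessary in the worst case. Thus overlap makes groupwise identification harder, and we determine by how much.

## II. Problem Setup

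We use the model of [1]. Arm $j$ has mean $\mu_j\in(0,1)$, and its rewards are independent and sub-Gaussian with parameter at most $\frac12$. The known family $\mathcal G$ has $m$ groups. Each group has at least two arms, and each arm lies in some group. An instance is *identifiable* if every group $G$ has a unique best arm $j^*(G)$, whose mean we write as $\mu^*(G)$. The gaps and the complexity are
$$\Delta_j=\min_{G\ni j}\Big|\mu_j-\max_{j'\in G\setminus\{j\}}\mu_{j'}\Big|,\qquad H=\sum_{j=1}^n\Delta_j^{-2}\ge n.$$
For distinct arms $j,j'\in G$, the definition gives
$$\min\{\mu_j,\mu_{j'}\}\ge\mu^*(G)-a\quad\Longrightarrow\quad\Delta_j\le a.\tag{3}$$

An algorithm is *groupwise $\delta$-correct* if, on every identifiable instance, it stops almost surely and its outputs satisfy
$$\max_{G\in\mathcal G}\ \mathbb P\big[\widehat j(G)\ne j^*(G)\big]\le\delta.$$
We assume $\delta\le\frac1{10}$. The total number of pulls is $T$, and $N_j$ counts the pulls of arm $j$. Logarithms are natural unless a base is shown.

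### A. Auxiliary Results

The average $\hat\mu$ of $N$ pulls of arm $j$ satisfies
$$\mathbb P[|\hat\mu-\mu_j|>a]\le2e^{-2Na^2}.\tag{4}$$
We write $\epsilon_r=2^{-r}$. Summing a geometric series gives
$$\sum_{r\ge1:\ \Delta_j\le a\epsilon_r}4^r\le\tfrac43a^2\Delta_j^{-2}.\tag{5}$$

**Lemma 1.** (Change of measure [15, Lemma 1 and Remark 2]) *Let $\nu,\nu'$ be instances with mutually absolutely continuous arm distributions, on which an algorithm stops almost surely. If an event determined at stopping has probability at least $1-\delta$ under $\nu$ and at most $\delta$ under $\nu'$, then $\sum_j\mathbb E_\nu[N_j]D(\nu_j\|\nu_j')\ge\log\frac1{2.4\delta}$.*

## III. Lower Bound

**Theorem 1.** (Lower bound) *There are constants $c_0>0$ and $n_0$ such that, for $n\ge n_0$ and $n^2\le m\le2^n$, some family of at most $m$ groups has the following property. For every groupwise $\delta$-correct algorithm, there is an identifiable Bernoulli instance with $H\le32n$ and*
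$$\mathbb E[T]\ge c_0H\log\frac{\log m}{\delta}.$$

*Proof.* Let $k=\lfloor(\log_2m)^{1/3}\rfloor$, which is large when $n_0$ is. Split the arms into blocks with sizes in $[k^3,2k^3)$. In a block of size $b$, the groups are all subsets of size $b-k+1$, as in the top-$k$ ranking construction of [1]. There are at most $n(2k^3)^k\le n\sqrt m\le m$ groups.

In each block, independently, *raise* $k$ uniformly random arms to the means $\frac12+\frac i{4k}$, $1\le i\le k$, assigned in random order. All other means are $\frac14$. Every group contains a raised arm, so the instance is identifiable. Each block contributes at most $16b+16k^3\le32b$ to $H$.

Changing any unraised mean to $\frac78$ preserves identifiability and changes the answer of a group. Lemma 1 therefore gives $\mathbb E[T]=\Omega(n\log\frac1\delta)$ on each of these instances. It remains to prove that a block receives $\Omega(b\log k)$ pulls on average. Fix a block and the means outside it.

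*Ties.* Suppose that the block has only $k-1$ raised arms. Its other arms then form a tied group $G$. Increasing the mean of one $j\in G$ by a small $\alpha>0$ makes the instance identifiable. So the probability of stopping within $t$ pulls with $\widehat j(G)\ne j$ is at most $\delta$. Let $\alpha\to0$ and then $t\to\infty$, and use two choices of $j$. On the tied instance, the algorithm thus stops with probability at most $2\delta$.

*Revealing arms.* Let $R$ be the set of raised arms, and generate rewards as follows. A pull of an unrevealed arm of $R$ *reveals* it with probability $\frac23$. Every other pull of an unrevealed arm gives a Bernoulli$(\frac14)$ reward. A newly revealed arm receives the next mean $\mu$ from a random ordering of the $k$ raised values. Its reward has mean $\frac32\mu-\frac18$ on that pull, and $\mu$ afterwards.

Let $\mathbb P_k$ and $\mathbb P_{k-1}$ be the laws when $R$ is a uniform set of size $k$ or $k-1$. These reproduce the identifiable and tied instances above. Let $\mathbb P_0$ include each arm in $R$ independently with probability $p=k/b$, ending the experiment if $k+1$ arms are revealed.

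Let $\mathcal S$ be the event that the algorithm stops after at most $\frac b2\log_3k$ pulls in the block. For a transcript in $\mathcal S$, let $F$ be the revealed set, and put $a_j=3^{-N_j}$ for the other arms of the block. The likelihood of $R\supseteq F$ is proportional to $\prod_{j\in R\setminus F}a_j$. By convexity,
$$A:=\sum_{j\notin F}a_j\ge\frac b{\sqrt k}-k\ge\frac b{2\sqrt k}.$$
Given the transcript under $\mathbb P_0$, each $j\notin F$ lies in $R$ independently with probability at least $pa_j$. By the Chernoff bound, $|R\setminus F|<pA/2$ has conditional probability at most $e^{-\sqrt k/16}$. Since $k$ is a mode of $|R|$, we have $\mathbb P_0[|R|=k]\ge\frac1{b+1}$. Hence
$$\mathbb P_k\big[\mathcal S,\ k-|F|<pA/2\big]\le(b+1)e^{-\sqrt k/16}\le0.1.$$

For any other transcript in $\mathcal S$, set $u=k-|F|\ge pA/2$. The elementary symmetric polynomials of the $a_j$ satisfy $ue_u\le Ae_{u-1}$. The likelihood ratio of $\mathbb P_{k-1}$ to $\mathbb P_k$ is therefore
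$$\frac{b-k+1}{k}\cdot\frac{e_{u-1}}{e_u}\ge\frac{b-k+1}{2b}\ge\frac13.$$
It follows that $\mathbb P_k[\mathcal S]\le0.1+3\cdot2\delta\le0.7$. The block thus receives at least $0.15\,b\log_3k$ pulls on average, and summing over blocks completes the proof. □

## IV. Audited Elimination Algorithm

The algorithm runs independent *trials* with budgets $B=2^\ell$. It starts from the least such $B\ge4n$, and doubles $B$ until a trial ends without aborting. Within a trial, set
$$\Lambda=\Big\lceil\frac{10\log_2(mB)}{\delta}\Big\rceil,\qquad L=\lceil5\log\Lambda\rceil,\qquad\eta=\Lambda^{-9}.$$
Note that $\Lambda\ge100\log_2(mB)\ge100\ell\ge300$.

For each arm $j$ and depth $1\le r\le\ell$, there are two *cheap* estimates $Y_{j,r},Y'_{j,r}$, each averaging $L4^r$ pulls. There is also a *reliable* estimate $Z_{j,r}$, averaging $\Lambda4^r$ pulls. Each estimate uses its own pulls, made when it is first needed. An estimate is *accurate* if its error is at most $\epsilon_r$. By (4), a cheap estimate is inaccurate with probability at most $\eta$.

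We also draw independent variables $U_{j,r}$, uniform on $[0,1]$, and a set $S$ containing each arm independently with probability $1/\Lambda$.

Each group starts *open*, with candidate set $C_G=G$, depth $r_G=0$, and center $v_G=1$. Its interval is
$$I_G=[v_G-10\epsilon_{r_G},\ v_G+10\epsilon_{r_G}].$$
A group closes as soon as $|C_G|\le1$, and outputs its remaining candidate, or an arbitrary member if none remains. To *abandon* a group is to close it with an arbitrary output.

Each arm starts unflagged, with depth $d_j=0$ and weight $w_j=1/B$. Define
$$w(G)=\sum_{j\in G}w_j,\qquad y_G=\frac{e^{w(G)}}m,\qquad\kappa_j=\sum_{\text{open }G\ni j}y_G,$$
where $y_G$ is frozen when $G$ closes. All loops and tie-breaking rules use fixed orders.

**Algorithm 1** One trial. Abort rather than exceed $1000LB$ pulls. While some group is open, perform the following *step*.

1. **Select.** Choose an open group $G$ with the largest $\theta=\max I_G$, and set $r=r_G+1$. Let $\mathcal F$ be the set of open groups with this same interval, $[\theta-40\epsilon_r,\theta]$.
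2. **Reweight.** While some arm has $w_j<1$ and $w_j\kappa_j<4^{d_j}/B$, double $w_j$.
3. **Request.** For each $G\in\mathcal F$ in turn, if $G$ is open and $Q=\{j\in C_G:d_j<r\}$ is nonempty, then $G$ makes a *request* of size $h=|Q|4^r$. Run Audit$(G,h)$. If $G$ remains open, the request is *granted*:
   - Abort if the total size of granted requests now exceeds $B$.
   - For $j\in Q$, set $d_j=r$, and flag $j$ if $|Y_{j,r}-Y'_{j,r}|>2\epsilon_r$.
   - With probability $1/\Lambda$, *spot-check* the first two arms of $C_G$. Each of them with $Z_{j,r}<\theta-50\epsilon_r$ is deleted from the candidate sets of all open groups in $\mathcal F$.
4. **Estimate.** For each candidate $j$ of an open group in $\mathcal F$, set $X_j=Z_{j,r}$ if $j\in S$, and $X_j=Y_{j,r}$ otherwise.
   - (a) For each open $G\in\mathcal F$ in turn, let $u_G$ be the maximum of $\theta-40\epsilon_r$ and the values $Z_{j,r}$, $j\in S\cap C_G$. If more than $2\Lambda^2$ arms of $C_G$ have $X_j>u_G+2\epsilon_r$, reset $X_j=Z_{j,r}$ for all of those arms.
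   - (b) Draw a fresh cheap estimate $W_j$ of depth $r$ for each candidate. If $X_j>W_j+2\epsilon_r$, reset $X_j=Z_{j,r}$.
5. **Eliminate.** For each open $G\in\mathcal F$, round $\max_{j\in C_G}X_j$ up to a multiple $v$ of $\epsilon_r$. If $|v-v_G|\ge10\epsilon_r$, abandon $G$. Otherwise, set $(r_G,v_G)=(r,v)$ and delete from $C_G$ all arms with $X_j<v-13\epsilon_r$.

**Algorithm 2** Audit$(G,h)$. For $c=1,2,4,\dots,2^{\Lambda-1}$, perform the following *stage*.

1. For each $j\in G$ and $1\le s\le d_j$ with $\Lambda^34^s\le cw_j$, flag $j$ if $|Y_{j,s}-Z_{j,s}|>2\epsilon_s$.
2. For $t=1,\dots,r$ with $\Lambda^44^t\le c$, consider each flagged $j\in G$ having $Z_{j,s}\ge\theta-\epsilon_s$ for all $s<t$, and *test* the pair $(j,t)$:
   - If $Z_{j,t}>\theta+2\epsilon_t$, abandon every open group containing $j$.
   - If this is the first test of $(j,t)$ in the trial and $U_{j,t}\le\Lambda^34^t/c$, *interrupt* the stage by jumping to line 3.
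3. If $G$ is closed or $c\ge h$, end the audit with probability $\frac12$.

An audit searches for an arm lying above the group's interval, and the weights tell it where to look. The second estimates $Y'$ flag most such arms in advance. We must prevent the few that are missed from being correlated with the weights. This is why intervals are processed from the top down, and why stages are interrupted at random instead of at a fixed cost.

**Theorem 2.** (Upper bound for audited elimination) *The algorithm is groupwise $\delta$-correct. For a universal constant $C$, on every family and every identifiable instance,*
$$\mathbb E[T]\le CH\log\frac{\log(mH)}\delta.$$

The arms with $\Delta_j^{-2}\ge H/(2n)$ account for at least half of $H$, so this implies (2). On the instances of Theorem 1, the two bounds match up to a constant factor.

## V. Proof of the Upper Bound

We analyze one trial, ignoring its cap on pulls until the end. We regard all estimates and coins as drawn in advance.

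### A. Invariants

Call $j\in G$ *elite in $G$* if its mean exceeds every mean in $S\cap G$. Let $\mathcal E$ be the event that:

- every $Z_{j,r}$ is accurate;
- every $Y_{j,r}$ has error at most $\sqrt\Lambda\,\epsilon_r$;
- every group has at most $\Lambda^2$ elite arms.

The last condition can fail only if $S$ misses the top $\Lambda^2$ arms of a group. Hence
$$\mathbb P[\mathcal E^c]\le4n\ell e^{-2\Lambda}+me^{-\Lambda}\le\Lambda^{-2}.$$

**Lemma 2.** (Invariants) *The following hold on $\mathcal E$.*

*(i) The level $\theta$ never increases, and each arm is a candidate in at most $28$ steps of each depth.*

*(ii) If $G$ is open, every $j\in(S\cap G)\setminus C_G$ has $\mu_j<\min I_G$.*

*(iii) At the start of a step, let $G$ be open and let $j\in G$ have $\mu_j>\max I_G$. Then $j$ is elite in $G$. Moreover, $j$ is "underestimated", meaning that $Y_{j,s}<\mu_j-3\epsilon_s$ for some $s\le d_j$.*

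*Proof.* Each new interval lies strictly inside the old one. So $\theta$ never increases, and no interval is selected twice. For a candidate $j$ in a step of depth $r\ge2$, the previous elimination ensures that
$$Y_{j,r-1}\ \text{or}\ Z_{j,r-1}\ \text{lies in}\ [v_G-13\epsilon_{r-1},v_G]=[\theta-46\epsilon_r,\theta-20\epsilon_r].\tag{6}$$
Each of these two values allows at most $14$ centers $v_G$. There is only one step of depth $1$. This proves (i).

Suppose that $j\in S$, or that $j$ is not underestimated. Then $X_j\ge\mu_j-3\epsilon_r$ whenever $X_j$ was used. If $j$ was deleted from $C_G$, in line 3 or line 5, then $\mu_j<\min I_G$ from that time on. If $j$ is still a candidate, then $\mu_j\le v_G+3\epsilon_{r_G}$. In both cases $\mu_j\le\max I_G$. This proves (ii) and (iii). □

Since $4^{d_j}\le B$ throughout, all steps have depth at most $\ell/2+1\le\ell$. In particular, the trial ends.

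### B. Correctness

Fix $G$, and write $j^*=j^*(G)$ and $\mu^*=\mu^*(G)$. After line 4(a), at most $2\Lambda^2$ candidates of $G$ still use a cheap estimate exceeding $u_G+2\epsilon_r$. These arms are determined before the $W_j$ are drawn. Thus, except with probability
$$\Lambda^{-2}+\ell\eta+2\ell\Lambda^2\eta\le2\Lambda^{-2},$$
the event $\mathcal E$ holds, every $Y_{j^*,r}$ is accurate, and all these $W_j$ are accurate.

On this event, we show by induction that $G$ is not abandoned, that $j^*\in C_G$, and that
$$\mu^*-\epsilon_{r_G}\le v_G\le\mu^*+4\epsilon_{r_G}.$$
This holds initially. It implies $\mu^*\in I_G$, so no audit abandons $G$ and no spot check deletes $j^*$ from $C_G$. It also gives $u_G\le\mu^*+\epsilon_r$.

After line 4, every candidate therefore has $X_j\le\mu^*+3\epsilon_r$, while $X_{j^*}\ge\mu^*-\epsilon_r$. Hence $v\in[\mu^*-\epsilon_r,\mu^*+4\epsilon_r]$ and $|v-v_G|\le9\epsilon_r$. Line 5 then keeps both $G$ and $j^*$.

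Summing over trials, the probability of a wrong output for $G$ is at most $\sum_{\ell\ge3}2(\delta/10\ell)^2\le\delta$.

### C. Locating Underestimated Arms

From now on, assume $B\ge8000H$ and condition on $\mathcal E$. The cheap estimates and coins remain independent of each other and of $(Z,S)$. Each cheap estimate is still inaccurate with probability at most $\eta$, and $\mathbb P[j\in S]\le2/\Lambda$.

The *crossing* of arm $j$ is the moment just after line 2 in the first step with $\theta<\mu_j$. Its *price* $\pi_j$ is the value of $4^{d_j}/w_j$ at that moment, or $0$ if there is no crossing. Put $\pi_j^\circ=\pi_j$ if $j$ is underestimated and unflagged at its crossing, and $\pi_j^\circ=0$ otherwise.

**Lemma 3.** (Total price) *Every open group has $w(G)\le\Lambda/2$. Moreover, $\sum_j\pi_j\le\Lambda^3B$.*

*Proof.* Initially $\sum_Gy_G\le e$. Doubling $w_j$ increases this sum by
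$$(e^{w_j}-1)\kappa_j\le2w_j\kappa_j<2\cdot4^{d_j}/B.$$
Each weight doubles at most $\ell$ times, and the final depths satisfy $\sum_j4^{d_j}\le2B$. Hence $\sum_Gy_G\le e+4\ell\le5\ell$. This gives $w(G)\le\log(5\ell m)\le\Lambda/2$.

At the crossing of $j$, line 2 ensures $\pi_j\le4^{d_j}+B\kappa_j$. By Lemma 2(iii), $j$ is elite in every group contributing to $\kappa_j$. Each $y_G$ is nondecreasing, and each group has at most $\Lambda^2$ elite arms. Thus $\sum_j\pi_j\le2B+5\ell\Lambda^2B\le\Lambda^3B$. □

**Lemma 4.** (Price of the missed arms) *We have $\mathbb E\big[\sum_j\pi_j^\circ\big]\le2\ell\eta\Lambda^3B$.*

*Proof.* Fix $j$, and consider a modified run, with the same randomness, in which $j$ is never flagged. Its price $\bar\pi_j$ does not depend on $(Y'_{j,s})_s$ or $(U_{j,s})_s$.

If $\pi_j^\circ>0$, the two runs agree up to the crossing. Also, some $Y'_{j,s}$ is inaccurate, since otherwise the underestimated arm would have been flagged. Hence $\mathbb E[\pi_j^\circ]\le\ell\eta\,\mathbb E[\bar\pi_j]$.

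Now suppose that $U_{j,s}>1/\Lambda$ for all $s$, which has probability at least $\frac12$. Every test has $\Lambda^34^t/c\le1/\Lambda$, so no test of $j$ interrupts a stage. Before the crossing we have $\mu_j\le\theta$, so no test of $j$ abandons a group either. The two runs then agree up to the crossing, apart from the flag and tests of $j$. Hence $\mathbb E[\pi_j]\ge\frac12\mathbb E[\bar\pi_j]$.

Combining the two bounds with Lemma 3 proves the claim. □

### D. Faulty Requests

A request by $G$ is *faulty* if $Z_{x,t}>\theta+2\epsilon_t$ for some $x\in G$ and $t\le r$. Let $t^*$ be the least such $t$, and call the first corresponding arm $x$ the *culprit*. All other requests are *sound*. A sound request is always granted, and has $\mu^*(G)\le\theta+3\epsilon_r$.

**Lemma 5.** (Faulty audits) *Let $\Sigma$ be the sum of $c$ over all stages run in audits of faulty requests. Then $\mathbb E[\Sigma]\le B/\Lambda$.*

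*Proof.* Call $(j,t)$ *relevant* if $\Delta_j\le\Lambda\epsilon_t$. A stage *stalls* if it is interrupted at a relevant pair. Let $J$ be the sum of $c$ over all stalled stages.

The first test of $(j,t)$ interrupts with probability $\Lambda^34^t/c$. Only flagged arms are tested, and an arm can be flagged only if one of its estimates $Y,Y'$ is inaccurate. By (5),
$$\mathbb E[J]\le\Lambda^3\cdot2\ell\eta\cdot\tfrac43\Lambda^2H\le3\ell\eta\Lambda^5B.\tag{7}$$

Consider a faulty request. We claim that $(j,t)$ is relevant whenever $j\in G$, $t\le t^*$, and $Z_{j,s}\ge\theta-\epsilon_s$ for all $s<t$. This is trivial for $t=1$. For $t\ge2$, we have $\mu_j\ge\theta-4\epsilon_t$, and minimality of $t^*$ gives $\mu^*(G)\le\theta+6\epsilon_t$. Since $G$ is open when it makes the request, it has a candidate $j'\ne j$. By (6) and $\mathcal E$,
$$\mu_{j'}\ge\theta-(46+2\sqrt\Lambda)\epsilon_t.$$
Now (3) gives $\Delta_j\le(52+2\sqrt\Lambda)\epsilon_t\le\Lambda\epsilon_t$, as claimed. The culprit has $\mu_x>\theta$, so the claim applies to $(x,t^*)$.

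Let $P_x$ be the least power of two that is at least $\Lambda^3\pi_x^\circ+\Lambda^6\Delta_x^{-2}$. The crossing of $x$ has already occurred, so $P_x$ is determined before this audit. Since $\pi_x\le B^2$, we have $P_x\le4\Lambda^6B^2\le2^{\Lambda-1}$.

By Lemma 2(iii), $x$ was underestimated at its crossing. Either it was already flagged, or $\pi_x^\circ=\pi_x$. In the latter case, weights only increase, so line 1 of any stage $c\ge P_x$ flags it. Such a stage also has $\Lambda^44^{t^*}\le c$. Therefore
$$\text{each stage }c\ge P_x\text{ stalls, or leaves no open group containing }x.\tag{8}$$

Condition on $Y,Y',Z,S$ and the history before this audit, and put $z_c=c\,\mathbb P[\text{stage }c\text{ is run}]$. Line 3 of the audit gives
$$z_c\le z_{2c}\le z_c+c\,\mathbb P[\text{stage }c\text{ is run and leaves }G\text{ open}].$$
By (8), each $z_c$ is thus at most $z_{P_x}$ plus this audit's expected contribution to $J$.

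Also by (8), among all audits with culprit $x$, stage $P_x$ is run without stalling at most once. Summing over the $\Lambda$ stages and over all faulty audits yields
$$\mathbb E[\Sigma]\le\Lambda\Big(\mathbb E\Big[\sum_{x\text{ ever a culprit}}P_x\Big]+2\,\mathbb E[J]\Big).$$
An arm is ever underestimated with probability at most $\ell\eta$. Together with Lemma 4, this bounds the first expectation by $6\ell\eta\Lambda^6B$. Using (7), we obtain $\mathbb E[\Sigma]\le12\ell\eta\Lambda^7B\le B/\Lambda$. □

### E. Number of Pulls

The total size of granted requests, including one that causes an abort, is a sum of $4^r$ over distinct pairs $(j,r)$. By (5), the pairs with $\Delta_j\le54\epsilon_r$ contribute at most $3888H\le B/2$. Let $V$ be the contribution of the other pairs.

Let $M$ be the sum of $4^s$ over the inaccurate estimates $Y_{j,s}$ that are read. Each is independent of the run until it is first read, so $\mathbb E[M]\le\eta B$.

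**Lemma 6.** (Excess requests) *We have $\mathbb E[V]\le2B/\Lambda$.*

*Proof.* Every request has $h\le4nB\le2^{\Lambda-1}$, so the audit of a granted request reaches a stage $c\ge h$. Faulty requests thus contribute at most $\Sigma$.

Call a candidate a *stray* if $Z_{j,r}<\theta-50\epsilon_r$. There are none at depth $1$. At larger depths, (6) shows that a stray has an inaccurate $Y_{j,r-1}$.

In a sound request, every candidate other than a stray has $\mu_j\ge\mu^*(G)-54\epsilon_r$. By (3), an arm contributes to $V$ only if it is a stray, or is the only candidate of $G$ that is not a stray. In the second case, the spot check deletes a stray from all of $\mathcal F$ with probability $1/\Lambda$. (We toss this coin even for an aborting request.)

A step starting with $q$ strays therefore has at most $\Lambda q$ sound requests of the second kind on average. Its sound requests contribute at most $(\Lambda+1)q4^r$ on average. By Lemma 2(i), the sum of $q4^r$ over steps is at most $112M$. Hence
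$$\mathbb E[V]\le B/\Lambda+112(\Lambda+1)\eta B\le2B/\Lambda.\qquad\square$$

We now bound the expected number of pulls in the trial.

- **Cheap estimates.** The estimates $Y,Y'$ use at most $2LB$ pulls. By Lemma 2(i), the estimates $W$ use at most $28LB$.
- **Arms of $S$.** Their reliable estimates in line 4 use at most $\Lambda\big(V+3888\sum_{j\in S}\Delta_j^{-2}\big)$ pulls. This has mean at most $3B$.
- **Spot checks.** These use at most $2B$ pulls on average.
- **Resets.** By Lemma 2(ii), an arm with an accurate $X_j>u_G+2\epsilon_r$ is elite. So whenever line 4(a) applies, more than half of its resets correct an inaccurate value. A reset in line 4(b) requires an inaccurate $Y_{j,r}$ or $W_j$. The mean cost of all resets is at most $112\Lambda\eta B\le B$.
- **Audits.** Line 1 of stage $c$ uses at most $\frac43cw(G)/\Lambda^2$ pulls. Only first tests need new pulls in line 2. A stage is interrupted at most once, so the sum of $\Lambda^34^t/c$ over its first tests has mean at most $1$. By Lemma 3, the stage therefore costs at most $c/\Lambda$ pulls on average. A sound audit runs stage $c$ with probability at most $2h/c$, so its mean cost is at most $2h$. With Lemmas 5 and 6, all audits together cost at most $3B$ on average.

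The total is at most $40LB$. By Markov's inequality, the cap of $1000LB$ is exceeded with probability at most $0.04$. An abort in line 3 requires $V>B/2$, which has probability at most $4/\Lambda$. Adding $\mathbb P[\mathcal E^c]$, each trial with $B\ge8000H$ aborts with probability at most $\frac1{10}$.

The algorithm therefore stops almost surely. Let $B^*$ be the first such budget, and write $L(B)$ for the value of $L$ at budget $B$. Every trial obeys its cap, so
$$\mathbb E[T]\le2000\,B^*L(B^*)+1000\sum_{i\ge1}10^{-i}\,2^iB^*L(2^iB^*)=O\Big(H\log\frac{\log(mH)}\delta\Big).$$
This proves Theorem 2. □

## VI. Application to Adaptive Queries

A user may consult several groups, choosing each in the light of earlier answers. The guarantee extends to this case.

**Corollary 1.** (Adaptive queries) *With $O\big(H\log\frac{q\log(mH)}\delta\big)$ pulls on average, one can produce a table of answers with the following property. Any user who adaptively reads $q$ entries, and sees nothing else of the run, reads only correct entries with probability at least $1-\delta$.*

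*Proof.* Run the algorithm with parameter $\delta/q$, and fix the user's randomness. If all answers were correct, the user would read a fixed sequence of $q$ groups. By the union bound, the table is correct on all of them with probability at least $1-\delta$. The user then reads exactly that sequence. □

If $\mathcal G$ has VC dimension $d$, then $m\le(n+1)^d$, and the bound becomes $O\big(H\log\frac{qd\log H}\delta\big)$. This covers groups defined by ranges of a fixed number of product attributes.

The top-$k$ ranking can be read from at most $k^2$ of the groups used in [1]. First, $k$ groups, each avoiding the arms already found, give the top $k$ arms. Then one group per pair gives their order. This yields $O\big(H\log\frac{k\log H}\delta\big)$ pulls for the whole ranking. We do not claim this special case as new, since it also follows from top-$k$ selection [9], [10] and sorting the selected arms.

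## VII. Conclusion

Under groupwise confidence, the factor $\log n$ in overlapping multi-bandit identification can be replaced by $\log\log(mn)$. This holds for arbitrary groups and unknown gaps, and is optimal in the worst case for $n^2\le m\le2^n$. Our lower bound concerns particular families, and others, such as disjoint groups, allow a smaller factor. Determining the factor for each individual family remains open, as does finding an algorithm with practical constants.
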